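\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\dkt}{\mathrm{d_{kt}}}
\newcommand{\du}{\mathrm{d_{ulam}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\textup{\texttt{time}}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fast}{$\w$\textsc{-Fastest Sorting}}

\title{The Fastest Way to Rank:\\[0.2em]\Large The Complexity of Optimal Drag-and-Drop Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a user must turn a displayed list of $m$ alternatives into her own ranking by dragging one alternative at a time, and a drag across $\ell$ positions takes time $\w(\ell)$. Li et al.\ (2019) measure her time-to-rank on the assumption that she follows insertion or selection sort. We ask how fast she can be if she chooses her drags freely. The answer is the Kendall distance when $\w$ is linear and the Ulam distance when $\w$ is constant. We show that the problem is hard between these two easy cases: for $\w(\ell)=\ell^p$ it is NP-hard when $0<p<1$, and polynomial when $p=0$ or $p\ge1$. It is also NP-hard under Fitts's law, and APX-hard for every bounded concave $\w$ that is not constant. On the algorithmic side, we give an exact formula for affine weights, deterministic approximation schemes for power laws and for Fitts's law, and an $O(m^2)$-time $3$-approximation for every concave weight function.
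\end{abstract}

\section{Introduction}

Online polls often collect a ranking by showing a list and letting the user drag its entries into place. \citet{Li19} introduced \emph{time-to-rank} as a measure of the effort this takes. In their model a \emph{weight function} $\w$ gives the duration of a drag in terms of its length, and the user follows some mixture of insertion sort and selection sort. They proved that all such mixtures take the same time, and went on to study which list the platform should display.

The fact that these strategies tie does not make them fast. Take their running example, in which $(4,3,1,2)$ must become $(1,2,3,4)$. Insertion sort makes three drags, of lengths $1$, $2$ and $2$. Dragging $4$ down and then $3$ down covers the same distance in two drags. On the list $(m,1,\dots,m-1)$, insertion sort makes $m-1$ drags where one would do.

We therefore study the user's side of the problem: \emph{what is the least possible time-to-rank, and can a strategy that attains it be found efficiently?} The question is most interesting for concave $\w$, where a long drag is cheaper per position than a short one. This class contains the affine weights of \citet{Li19}. It also contains two standard models of aimed movement, the logarithmic law of \citet{Fitts54}, which \citet{MSB91} applied to dragging, and the square-root law of \citet{Meyer88}.

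\paragraph{Our Contributions}
\begin{itemize}
\item \emph{Structure.} One strategy minimizes both the number of drags and the total distance, so it is optimal for all affine weights at once (Theorem~\ref{thm:exact}). For every concave $\w$, a strategy that drags each alternative at most once, and makes all downward drags first, comes within a factor $3$ of the optimum. It can be found in $O(m^2)$ time (Theorem~\ref{thm:three}). Insertion sort, by comparison, can be off by a factor $\Theta(m/\w(m))$.

\item \emph{Hardness.} The problem is NP-hard for every non-constant concave $\w$ of growth $O(\ell^p)$ with $p<1$. It is APX-hard if $\w$ is also bounded, for instance if $\w(\ell)=\min\{\ell,2\}$ (Theorem~\ref{thm:hard}).

\item \emph{Approximation schemes.} Power laws and Fitts's law both admit a deterministic polynomial-time approximation scheme (PTAS; Theorem~\ref{thm:ptas}).
\end{itemize}

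\subsection{Overview of Our Techniques}

Hardness comes from \emph{timing}. The length of a drag depends on which alternatives are in its way when it happens. A short drag is cheapest after the alternatives leaving its neighborhood have left and before those heading there have arrived. These preferences can form cycles, and an optimal strategy must decide where to break them.

The algorithms rest on a lower bound that ignores timing: each inverted pair must be resolved by a drag of one of its two members (Lemma~\ref{lem:lower}). We compare this bound with strategies described by monotone paths in a grid (Lemmas~\ref{lem:twopass} and~\ref{lem:path}). That gives the $3$-approximation and, after short stretches of the list are solved by brute force, the scheme for Fitts's law. For power laws the timing of long drags matters too. There we solve lists with many inversions by moving alternatives in bundles, and reduce other lists to that case.

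\paragraph{Applicability}
Our optimum charges nothing for planning, so it is a benchmark for users rather than a prediction of their behavior. The paper is theoretical and reports no experiments.

\paragraph{Additional Related Work}
Drags are called translocations by \citet{FSM13}, who study them at unit cost. They show that the drags in one direction can then be made first, and they use the example above, up to symmetry, to separate one-directional from two-directional sorting. Single-element moves at linear cost have been studied for strings \citep{Mik09}. Costs of the form $\ell^p$ have been studied for other operations, namely reversals \citep{Bender08}, interchanges \citep{Amir09} and block transpositions \citep{Qi08}. We know of no earlier hardness result or constant-factor guarantee for drags under power-law weights with $0<p<1$, Fitts weights, or general concave weights.

Several of our tools are borrowed. The lower bound is a concave-cost orientation problem of the kind considered by \citet{CFJ08}. The digraph in our reduction is the one \citet{Karp72} uses for feedback arc set. Solving dense instances additively and dividing the others follows \citet{KS07}. We also use the charging argument for greedy set cover \citep{Chv79} and the shifting technique \citep{HM85}.

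\section{Preliminaries}

Let $A$ be a set of $m$ alternatives, let $\sigma$ be the displayed ranking and let $\tau$ be the target ranking. We write $\sigma(i)$ for the alternative in position $i$, $P_i(\sigma)$ for the set of the first $i$ alternatives, and $\sigma|_S$ for the restriction to $S\subseteq A$. The positions of $a$ in $\sigma$ and $\tau$ are $x_a$ and $y_a$.

Two alternatives are \emph{inverted}, and form an \emph{inversion}, if $\sigma$ and $\tau$ order them differently. The \emph{degree} $\deg(a)$ is the number of inversions containing $a$. Note that $|x_a-y_a|\le\deg(a)$.

\begin{definition}[Kendall and Ulam distances]
The Kendall distance $\dkt(\sigma,\tau)$ is the number of inversions. The Ulam distance $\du(\sigma,\tau)$ is $m$ minus the length of a longest common subsequence of $\sigma$ and $\tau$.
\end{definition}

\begin{definition}[Weight functions]
A weight function satisfies $\w(0)=0$ and $\w(\ell)>0$ for all integers $\ell\ge1$. It is \emph{concave} if the increments $\w'(\ell)=\w(\ell+1)-\w(\ell)$, $\ell\ge0$, are nonnegative and nonincreasing.
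\end{definition}

Formulas for $\w$, and the word ``constant'', refer to $\ell\ge1$. The \emph{affine} weights $c\ell+d$ with $c,d\ge0$ are concave. So are the \emph{Fitts} weights $d+c\log_2(1+\ell)$ with $c>0$ and $d\ge0$, and the \emph{power laws} $\ell^p$ with $0\le p\le1$.

\section{Modeling an Unrestricted User}

\subsection{Strategies}

A \emph{drag} of length $\ell\ge1$ moves one alternative up or down past $\ell$ others. A \emph{strategy} is any sequence of drags that turns $\sigma$ into $\tau$, and its \emph{time} is the sum of $\w(\ell)$ over its drags. We write $\opt_\w(\sigma,\tau)$, or just $\opt$, for the least time of a strategy, and $\opt(S)$ for $\opt_\w(\sigma|_S,\tau|_S)$. A strategy can be run backwards in the same time.

Insertion sort takes the alternatives in the order $\sigma$. It drags each $a$ upward past the alternatives that precede $a$ in $\sigma$ and follow it in $\tau$. Its time is the quantity $\cost_\w(\sigma,\tau)$ of \citet{Li19}.

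\begin{prop}\label{prop:price}
For concave $\w$ and $m\ge2$, the maximum of $\cost_\w(\sigma,\tau)/\opt_\w(\sigma,\tau)$ over $\sigma\neq\tau$ equals $(m-1)\w(1)/\w(m-1)$.
\end{prop}

An \emph{ownership} assigns each inversion to one of its two members, called its \emph{owner}. The \emph{load} $\ell_a$ is the number of inversions that $a$ owns.

\begin{lemma}\label{lem:lower}
Let $\w$ be concave, and suppose a strategy spends time $t_a$ dragging each alternative $a$. Then (a) some ownership satisfies $\w(\ell_a)\le t_a$ for all $a$, and (b) $\opt(S)\le\sum_{a\in S}t_a$ for all $S\subseteq A$.
\end{lemma}

\subsection{Two-Pass Strategies}

A \emph{node} is a pair $(i,j)\in\{0,\dots,m\}^2$. It determines three sets,
\[
R(i,j)=P_i(\sigma)\cap P_j(\tau),\qquad U(i,j)=P_i(\sigma)\setminus P_j(\tau),\qquad V(i,j)=P_j(\tau)\setminus P_i(\sigma).
\]
The members of $U(i,j)\cup V(i,j)$ are \emph{pending} at $(i,j)$. Call two nonempty sets \emph{opposed} if every member of one is inverted with every member of the other. When both are nonempty, $U(i,j)$ and $V(i,j)$ are opposed.

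A \emph{path} leads from $(0,0)$ to $(m,m)$. From $(i,j)$ it may step to $(i+1,j)$ or to $(i,j+1)$, and it may step diagonally to $(i+1,j+1)$ if $\sigma(i+1)=\tau(j+1)$. Along a path the set $R$ grows from $\emptyset$ to $A$, and at most one alternative \emph{enters} it in each step. Let $q_a$ be the number of alternatives that enter before $a$ and are inverted with $a$. Then $\sum_a q_a=\dkt(\sigma,\tau)$.

\begin{lemma}\label{lem:twopass}
Every path yields a strategy that drags each $a$ with $q_a>0$ once, by $q_a$ positions, drags nothing else, and makes all its downward drags first. If the path visits $(x_a,y_a)$, then $q_a=0$. A path minimizing $\sum_a\w(q_a)$ can be found in $O(m^2)$ time.
\end{lemma}

We call these strategies \emph{two-pass}. The next lemma is our tool for showing that a good path exists. A family $\F$ of subsets of $A$ is \emph{admissible} if it contains $\emptyset$, is closed under taking subsets, and contains at least one of any two opposed sets.

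\begin{lemma}\label{lem:path}
Fix a concave $\w$, an ownership and an admissible family $\F$. There is a path such that $U,V\in\F$ at each of its nodes. For this path there are sets $W_b$, $b\in A$, each a union of two members of $\F$, such that $|W_b|\le\ell_b$ and
\begin{equation}\label{eq:path}
\sum_{a\in Z}\w(q_a)\le\sum_{a\in Z}\w(\kappa_a)+\sum_{b\in A}\sum_{a\in W_b}\w'(\kappa_a)
\end{equation}
for every $Z\subseteq A$ and all integers $\kappa_a\ge\ell_a$.
\end{lemma}

All proofs are in the Appendix.

\section{Formulation of the Sorting Problem and Theoretical Results}

\begin{definition}[\Fast]
Given rankings $\sigma,\tau$ and a number $\delta\in\mathbb{Q}$, is $\opt_\w(\sigma,\tau)\le\delta$? The optimization version asks for a strategy of least time.
\end{definition}

The function $\w$ is fixed and is not part of the input. We assume that $\w(\ell)$ can be computed to within $1/n$ in time polynomial in $\ell$ and $n$. Running times of algorithms count arithmetic operations on values of $\w$. Table~\ref{tab:results} lists our results.

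\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Weight function} & \textbf{Hardness} & \textbf{Exact Algo.} & \textbf{Approx.\ Algo.}\\
\midrule
Affine, or $\w(\ell)\ge\ell\,\w(1)$ & & Poly (Thm.~\ref{thm:exact}) & \\
Concave and $\Theta(\ell^p)$, $0<p<1$ & NP-hard (Thm.~\ref{thm:hard}) & & PTAS (Thm.~\ref{thm:ptas})\\
Fitts & NP-hard (Thm.~\ref{thm:hard}) & & PTAS (Thm.~\ref{thm:ptas})\\
Concave, bounded, not constant & APX-hard (Thm.~\ref{thm:hard}) & & $3$-approx.\ (Thm.~\ref{thm:three})\\
Any concave & & & $3$-approx.\ (Thm.~\ref{thm:three})\\
\bottomrule
\end{tabular}
\caption{The complexity of \Fast. Each entry holds for every weight function in its row.}
\label{tab:results}
\end{table}

\begin{theorem}[\textbf{Exact Algorithms}]\label{thm:exact}
(a) A two-pass strategy with $\du(\sigma,\tau)$ drags and total length $\dkt(\sigma,\tau)$ can be found in polynomial time. It is optimal for every affine weight function $\w(\ell)=c\ell+d$, so that
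\[
\opt_\w(\sigma,\tau)=c\cdot\dkt(\sigma,\tau)+d\cdot\du(\sigma,\tau).
\]
(b) If $\w(\ell)\ge\ell\,\w(1)$ for all $\ell$, then $\opt_\w(\sigma,\tau)=\w(1)\cdot\dkt(\sigma,\tau)$.
\end{theorem}

\begin{theorem}[\textbf{Hardness results}]\label{thm:hard}
Let $\w$ be concave and not constant. (a) If $\w(\ell)=O(\ell^p)$ for some $p<1$, then \Fast{} is NP-hard. (b) If $\w$ is bounded, then it is APX-hard.
\end{theorem}

Together these classify the power laws.

\begin{corollary}
Let $\w(\ell)=\ell^p$ for a rational $p\ge0$. Then \Fast{} is NP-hard if $0<p<1$, and is solvable in polynomial time otherwise.
\end{corollary}

Unlike bounded weights, power laws and Fitts weights allow arbitrarily good approximation.

\begin{theorem}[\textbf{PTAS}]\label{thm:ptas}
Suppose that (a) $\w$ is concave and $\w(\ell)=\Theta(\ell^p)$ with $0<p<1$, or (b) $\w$ is a Fitts weight function. For every $\eps>0$, a deterministic algorithm finds a strategy of time at most $(1+\eps)\opt_\w(\sigma,\tau)$. Its running time is $f(\eps)\,m^{O(1)}$ for some function $f$ that depends on $\w$.
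\end{theorem}

The factor $f(\eps)$ is far too large for practical use. The next algorithm is a single shortest-path computation, and it needs no assumption on the growth of $\w$.

\begin{theorem}[\textbf{$3$-approximation}]\label{thm:three}
For every concave $\w$, the fastest two-pass strategy takes time at most $3\,\opt_\w(\sigma,\tau)$. It can be found in $O(m^2)$ time.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:exact} also bears on the platform's problem. Suppose an insertion-sort user has target $\sigma$ or $\tau$ with equal probability, a case that \citet{Li19} solve for linear weights. Every recommendation $\rho$ satisfies $\cost_\w(\rho,\sigma)+\cost_\w(\rho,\tau)\ge\opt_\w(\sigma,\tau)$. By the proof of Lemma~\ref{lem:twopass}, the left side equals the time of a two-pass strategy when $\rho$ is its order of entry. For affine weights, the path of Theorem~\ref{thm:exact} therefore gives an optimal recommendation, with expected time $\frac12\bigl(c\,\dkt(\sigma,\tau)+d\,\du(\sigma,\tau)\bigr)$.
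\end{remark}

\section{Conclusion and Future Work}

The least time-to-rank has a closed form for affine weights. For sublinear power laws and Fitts's law it is NP-hard to compute but admits a PTAS, and for non-constant bounded concave weights it is APX-hard. Two passes come within a factor $3$ of it for all concave weights.

We do not know whether $3$ is the true worst case for two-pass strategies. We also leave open the exact complexity for nearly linear weights such as $\ell+\sqrt{\ell}$. Our reduction needs long drags to be almost free per position, which fails for these weights.

\clearpage
\section{Appendix}

\subsection{Additional Preliminaries}

When $\w$ is concave we extend it to the nonnegative reals by linear interpolation. We use Jensen's inequality and the following consequences of concavity.
\begin{itemize}
\item[(C1)] $\w$ is nondecreasing and subadditive, and $\w(\ell)/\ell$ is nonincreasing.
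\item[(C2)] $\w(\ell+k)\le\w(\ell)+k\,\w'(\ell)$ and $\ell\,\w'(\ell)\le\w(\ell)$ for integers $k,\ell\ge0$.
\item[(C3)] $\w(k)+\w(\ell)\ge\w(1)+\w(k+\ell-1)$ for integers $k,\ell\ge1$.
\end{itemize}
In the proofs of Theorems~\ref{thm:hard} and~\ref{thm:ptas} we rescale so that $\w(1)=1$.

\subsection{Relevant Computational Problems}

Let $\vc(G)$ be the least size of a set of vertices that meets every edge of the graph $G$.

\begin{prop}[\citealp{GJS76,AK00}]\label{prop:vc}
Minimum vertex cover is NP-hard and APX-hard on graphs of maximum degree three.
\end{prop}

\subsection{Proofs of Proposition~\ref{prop:price} and Lemmas~\ref{lem:lower}--\ref{lem:path}}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Insertion sort has total length $\dkt$, so its time is at most $\w(1)\dkt$. Any strategy has total length at least $\dkt$ and uses drags of length at most $m-1$. By (C1) its time is at least $\dkt\cdot\w(m-1)/(m-1)$. Both bounds are attained for $\sigma=(m,1,\dots,m-1)$ and $\tau=(1,\dots,m)$.
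\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
(a) In every inversion, one member is at some point dragged past the other. Make it the owner. The drags of $a$ then have total length at least $\ell_a$, and (C1) applies.

(b) Delete $A\setminus S$ from every intermediate list. Drags of deleted alternatives disappear, and no other drag gets longer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopass}]
Let $\rho$ be the order of entry. The strategy runs insertion sort from $\rho$ to $\sigma$ backwards, and then runs insertion sort from $\rho$ to $\tau$.

Suppose $a$ enters on arrival at $(i,j)$. Then $x_a=i$ or $y_a=j$, and by symmetry we may assume $x_a=i$. All earlier entrants precede $a$ in $\sigma$. So the run towards $\sigma$ does not move $a$, and the run towards $\tau$ moves it by exactly $q_a$ positions. For the same reason,
\[
q_a=|R(i,j)|-|R(x_a,y_a)|.
\]
If the path visits $(x_a,y_a)$, then $a$ enters there and $q_a=0$. The formula also shows that $q_a$ depends only on the step in which $a$ enters. All values $|R(i,j)|$ can be tabulated in $O(m^2)$ time, and the best path is a shortest path in an acyclic graph with $O(m^2)$ arcs.
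\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
At $(0,0)$ both sets are empty. Suppose we have reached $(i,j)\ne(m,m)$ with $U,V\in\F$. If $i<m$ and $\sigma(i+1)\in V$, step to $(i+1,j)$, which shrinks $V$ and leaves $U$ unchanged. Otherwise, if $j<m$ and $\tau(j+1)\in U$, take the symmetric step.

If neither rule applies, then $i,j<m$, and both $a=\sigma(i+1)$ and $b=\tau(j+1)$ lie outside $P_i(\sigma)\cup P_j(\tau)$. If $a=b$, step diagonally, which changes neither set. If $a\ne b$, the sets at $(i+1,j+1)$ are $U\cup\{a\}$ and $V\cup\{b\}$. They are opposed, so one of them is in $\F$. Step to $(i+1,j)$ if the first is, and to $(i,j+1)$ otherwise. Only that set changes. This constructs the path.

Let $W_b$ consist of the alternatives $a$ that enter after $b$ and for which $\{a,b\}$ is an inversion owned by $b$. Then $|W_b|\le\ell_b$. At the node where $b$ enters, every alternative outside $R\cup U\cup V$ follows $b$ in both rankings. Hence $W_b\subseteq U\cup V$ at that node, and $W_b$ is a union of two members of $\F$.

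Each inversion counted by $q_a$ is owned either by $a$ or by some $b$ with $a\in W_b$. Thus $q_a\le\kappa_a+|\{b:a\in W_b\}|$. Applying (C2) and summing over $a\in Z$ gives \eqref{eq:path}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
(a) Every strategy has total length at least $\dkt$. It also has at least $\du$ drags, because the alternatives it never drags form a common subsequence. Conversely, take a path that visits $(x_a,y_a)$ for every $a$ in a longest common subsequence. By Lemma~\ref{lem:twopass}, its strategy has total length $\dkt$ and at most $\du$ drags.

(b) The bound on total length gives $\opt\ge\w(1)\dkt$, and adjacent swaps attain this.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $\gamma=\w(2)-1$. Since $\w$ is concave and not constant, $0<\gamma\le1$. Let $G$ be a graph with $n$ vertices, maximum degree three and no isolated vertices.

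\paragraph{Construction}
Form a digraph whose vertices we call \emph{rooms}. Each vertex $v$ of $G$ gives two rooms $v^-,v^+$ and an arc $v^-\to v^+$. Each edge $uv$ gives the arcs $u^+\to v^-$ and $v^+\to u^-$.

We create two alternatives $g_z,h_z$, called \emph{gates}, for each room $z$, and one alternative, called a \emph{courier}, for each arc. There are at most $N=8n$ gates and couriers. Both rankings list the rooms in the same order. Room $z$ reads
\[
(g_z,\ \text{couriers with tail }z,\ h_z)\ \text{ in }\sigma,\qquad(h_z,\ \text{couriers with head }z,\ g_z)\ \text{ in }\tau,
\]
with the couriers in any fixed order. Between consecutive rooms we put a \emph{wall} of $H$ further alternatives, ordered identically in both rankings. We choose $H$ so that
\[
\mu:=\w(H)/H\le\gamma/(4N^2).
\]
Since $\w(\ell)=O(\ell^p)$ with $p<1$, a value of $H$ polynomial in $n$ suffices.

For a courier $e$, let $L_e\ge H$ be the number of wall alternatives between its tail and its head. Put $B=2n+\sum_e\w(L_e)$. We claim that
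\begin{equation}\label{eq:gap}
|\opt-B-\gamma\,\vc(G)|\le\gamma/4.
\end{equation}

\paragraph{From a cover to a strategy}
Let $C$ be a vertex cover, and hold back the couriers $v^-\to v^+$ for $v\in C$. Every directed cycle uses the arcs $u^-\to u^+$ and $v^-\to v^+$ for some edge $uv$, so the remaining arcs form an acyclic digraph. Process the rooms in an order in which the head of each remaining arc comes before its tail.

To process $z$, first \emph{deliver} every courier with tail $z$ that is not held back. This means dragging it between the gates of its head, to its correct place among the couriers already there. Then drag $g_z$ to just below $h_z$. No courier has arrived in $z$ yet, so this drag has length $2$ if $z=v^-$ with $v\in C$, and length $1$ otherwise. After all rooms are processed, deliver the held-back couriers. The result is $\tau$.

Courier $e$ is dragged once, by at most $L_e+N$ positions. By (C1) and (C2) this takes time at most $\w(L_e)+N\mu$. The total is at most $B+\gamma|C|+N^2\mu\le B+\gamma|C|+\gamma/4$.

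\paragraph{From a strategy to a cover}
Consider any strategy, and let $s$ be the number of wall alternatives that it drags. They take time at least $s$.

A courier $e$ must itself be dragged past every undragged wall alternative between its tail and its head. Its drags thus have total length at least $L_e-s$. By (C1), $\w(\ell)\ge\w(L_e)-k\mu$ whenever $k,\ell\ge0$ and $\ell\ge L_e-k$. So $e$ takes time at least $\w(L_e)-s\mu$. Call $e$ \emph{expensive} if it is dragged more than once. By (C1) and (C3), it then takes time at least $1+\w(L_e)-(s+1)\mu$.

The two gates of a room are inverted, so together they take time at least $1$. Call the room \emph{expensive} if their drags have total length at least $2$. They then take time at least $\w(2)=1+\gamma$. If a room $z$ is not expensive, the only drag of its gates is a swap of the two while they are adjacent. Let $T_z$ be the moment of this swap.

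Let $C$ be the set of vertices $v$ such that $v^-$, $v^+$, or a courier whose tail is one of these rooms, is expensive. Suppose an edge $uv$ has no end in $C$. Then nothing on the cycle $u^-\to u^+\to v^-\to v^+\to u^-$ is expensive. Let $e$ be an arc $z\to z'$ of this cycle. No gate of $z$ or $z'$ is ever dragged past $e$, so the order of $e$ relative to these gates changes only in its own single drag. Until that drag, $e$ lies below $g_z$ and above $h_z$, so the drag happens before $T_z$. After it, $e$ lies below $h_{z'}$ and above $g_{z'}$, so the drag happens after $T_{z'}$. Hence $T_{z'}<T_z$ along every arc of the cycle, which is impossible.

Therefore $C$ is a vertex cover. There are at most $4n$ couriers and $4n\mu\le\gamma/4<1$, so the time of the strategy is at least
\[
B+\gamma|C|+s-4n(s+1)\mu\ \ge\ B+\gamma|C|-\gamma/4.
\]
This proves \eqref{eq:gap}.

\paragraph{Conclusion}
(a) Given an integer $k$, compute a rational $\delta$ within $\gamma/8$ of $B+\gamma(k+\frac12)$. By \eqref{eq:gap}, $\opt\le\delta$ if and only if $\vc(G)\le k$. Now apply Proposition~\ref{prop:vc}.

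(b) If $\w$ is bounded, then $B=O(n)$. Since $\vc(G)\ge n/4$, we get $\opt=O(\vc(G))$. From a strategy of time $\opt+\xi$, the argument above extracts a cover with $|C|-\vc(G)\le\xi/\gamma+\frac12$. The left side is an integer, so it is at most $2\xi/\gamma$. A $(1+\eps)$-approximate strategy thus gives a $(1+O(\eps))$-approximate cover, and Proposition~\ref{prop:vc} applies again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\w$. It suffices to achieve the ratio $1+O(\eps)$ for $\eps\le1/4$. For the analysis, fix an optimal strategy, its times $t_a$, and the ownership given by Lemma~\ref{lem:lower}.

\subsubsection*{(a) When $\w(\ell)=\Theta(\ell^p)$}

We begin with an additive approximation.

\begin{lemma}\label{lem:dense}
For every integer $K\ge1$ and every instance with $n$ alternatives, a strategy whose time exceeds the optimum by $O(n^{1+p}K^{-p})$ can be found in time $g(K)\,n^{O(1)}$, for some function $g$.
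\end{lemma}

\begin{proof}
If $n<K^3$, solve the instance exactly by a shortest-path computation over all rankings. Otherwise cut each of $\sigma$ and $\tau$ into $K$ segments of at most $2n/K$ alternatives. The \emph{type} of an alternative is the pair of segments that contain it. Let $r=\lfloor n/K^3\rfloor$, and group the alternatives of each type into as many \emph{bundles} of size $r$ as possible. There are at most $2K^3$ bundles and at most $K^2r\le n/K$ leftovers.

Call a pair $(\bar\sigma,\bar\tau)$ of rankings of the bundles \emph{compatible} if $\bar\sigma$ respects the order of the segments of $\sigma$, and $\bar\tau$ that of the segments of $\tau$. Let $\bar\w(\ell)=r\,\w(r\ell)$. By exhaustive search, find a compatible pair minimizing $\opt_{\bar\w}(\bar\sigma,\bar\tau)$, together with an optimal strategy for it.

Expand a ranking of bundles by listing each bundle in a fixed internal order and appending the leftovers in a fixed order. A drag of one bundle past $\ell$ others can be carried out by $r$ drags of length $r\ell$, in time $\bar\w(\ell)$. To get from $\sigma$ to the expansion of $\bar\sigma$, drag the leftovers to the bottom and then run insertion sort within each segment. This takes time at most $(n/K)\w(n)+n\,\w(2n/K)=O(n^{1+p}K^{-p})$. The same holds for $\tau$ and $\bar\tau$.

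It remains to show that some compatible pair has $\opt_{\bar\w}(\bar\sigma,\bar\tau)\le\opt_\w(\sigma,\tau)$. Pick one representative from each bundle, uniformly and independently. Restricting an optimal strategy to the representatives gives a strategy for a compatible pair. Consider an original drag of length $\ell$. The dragged alternative is a representative with probability at most $1/r$. Given that it is, the restricted drag has expected length at most $\ell/r$. By Jensen's inequality, this drag contributes at most $\frac1r\cdot r\,\w(\ell)=\w(\ell)$ to the expected $\bar\w$-time. Summing over all drags proves the claim.
\end{proof}

\paragraph{The algorithm}
Let $\eta>0$ be sufficiently small in terms of $\eps$ and $\w$. We describe a recursive procedure that sorts a set $S\subseteq A$, starting with $S=A$. Within a call, rankings, positions and degrees refer to the restriction to $S$. Let $n=|S|$, let $I$ be the number of inversions, and let $\Delta$ be the maximum degree.

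If $I=0$ there is nothing to do. Otherwise the call builds a strategy by one of the three cases below. It returns this strategy or insertion sort, whichever is faster. In Cases II and III we have $n>\eta^{-1/2}$, and the \emph{overhead} is the time that the call adds to its recursively computed strategies.

\medskip\noindent\textbf{Case I}: $I\ge\eta n^2$. By (C1), $\opt(S)\ge I\,\w(n)/n=\Omega(\eta n^{1+p})$. Lemma~\ref{lem:dense}, with $K$ large in terms of $\eps$ and $\eta$, gives a strategy of time at most $(1+\eps)\opt(S)$.

\medskip\noindent\textbf{Case II}: $I<\eta n^2$ and $\Delta\ge\eps n$. Remove an alternative $a$ of degree $\Delta$ and sort $S\setminus\{a\}$ recursively. The resulting strategy is no slower than insertion sort, so by Jensen's inequality its time $T$ is at most $n\,\w(\eta n)$.

We extend it to $S$ with the help of an \emph{escort} $u\ne a$. First drag $a$ to just below $u$. Then run the strategy while keeping $a$ just below $u$: a drag of $u$ becomes two drags of the same length, and a drag past $u$ becomes one position longer. Finally drag $a$ to its place in $\tau$. Let $E_u$ be the extra time of the middle phase. A drag of length $\ell$ contributes $\w(\ell)+\ell\,\w'(\ell)\le2\w(\ell)$ to $\sum_uE_u$. Hence
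\begin{equation}\label{eq:escort}
\sum_{u}\bigl(E_u+\w(\deg(u))\bigr)\le2T+n\,\w(2\eta n)\le4n\,\w(\eta n).
\end{equation}
Let $r=\lceil\eta^{p/2}n\rceil$, so that $r\le2\eta^{p/2}n<n$. At least $r$ alternatives $u\neq a$ satisfy $|x_u-x_a|\le r$. Among them, choose the one with the smallest term in \eqref{eq:escort}. The first drag of $a$ has length at most $r$, and the last has length at most $|y_a-y_u|\le\Delta+r+\deg(u)$. The overhead is therefore at most
\[
\w(\Delta)+2\w(r)+4\eta^{-p/2}\w(\eta n)=\w(\Delta)+O(\eta^{p^2/2}n^p)\le(1+\eps)\w(\Delta),
\]
because $n\le\Delta/\eps$ and $\eta$ is small.

\medskip\noindent\textbf{Case III}: $I<\eta n^2$ and $\Delta<\eps n$. An alternative $a$ is pending at $(k,k)$ for exactly $|x_a-y_a|\le\deg(a)$ values of $k$. There are at least $n/4$ integers in $[n/3,2n/3]$. For one of them, $k$, the set $X$ of alternatives pending at $(k,k)$ has size at most $8I/n$. Recurse on $S_1=R(k,k)$ and on $S_2=S\setminus(S_1\cup X)$, each of size at most $2n/3$. Combine the results as follows:
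\[
\sigma\ \to\ (\sigma|_{S_1},\tau|_X,\sigma|_{S_2})\ \to\ (\tau|_{S_1},\tau|_X,\tau|_{S_2})\ \to\ \tau.
\]
The alternatives in positions at most $k-\Delta$ of $\sigma$ lie in $S_1$, and those in positions beyond $k+\Delta$ lie in $S_2$. So the first two rankings coincide outside a window of $2\Delta$ positions. They also agree on the order of $S\setminus X$. By Theorem~\ref{thm:exact}(a), applied to the window, the first arrow needs at most $|X|$ drags of length at most $2\Delta$. The same holds for the last arrow. The overhead is at most $2|X|\,\w(2\Delta)=O(I\eps^pn^{p-1})$.

\medskip
There are $O(m)$ calls. Each returns a strategy of time at most $m^2$, and hence with at most $m^2$ drags. This gives the claimed running time.

\paragraph{Analysis}
The calls whose sets contain a given alternative form a chain in the recursion tree, and so do the calls that contain a given inversion $e$. Let $k_e$ be the degree of the owner of $e$ in the last call that contains $e$. List the inversions owned by an alternative $b$ according to their last calls, deepest first. The last call of the $j$th inversion contains the first $j$ inversions, so that inversion has $k_e\ge j$. Consequently
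\begin{equation}\label{eq:dual}
\sum_ek_e^{p-1}\le\sum_b\sum_{j=1}^{\ell_b}j^{p-1}=O\Bigl(\sum_b\ell_b^p\Bigr)=O(\opt).
\end{equation}

Spread the overhead of each Case III call equally over its inversions, which charges each of them $O(\eps^pn^{p-1})$. The sizes of successive Case III calls containing $e$ shrink by a factor of at least $3/2$, and all of them exceed $k_e/\eps$. The charges to $e$ thus sum to $O(\eps^p(k_e/\eps)^{p-1})=O(\eps k_e^{p-1})$. By \eqref{eq:dual}, Case III contributes $O(\eps)\opt$ in total.

Now consider a Case II call that removes $a$. If $\ell_a\ge(1-2\eps)\Delta$, then $\w(\Delta)\le t_a/(1-2\eps)$ by (C1), and the overhead is at most $(1+O(\eps))t_a$.

Otherwise, more than $2\eps\Delta$ of the inversions at $a$ in this call are owned by their other member. At most $2\sqrt\eta\,n\le\eps\Delta$ alternatives have degree above $\sqrt\eta\,n$. So at least $\eps\Delta$ inversions have this call as their last and satisfy $k_e\le\sqrt\eta\,n\le\sqrt\eta\,\Delta/\eps$. Their terms in \eqref{eq:dual} sum to at least $\eps(\eps/\sqrt\eta)^{1-p}\Delta^p$, which exceeds $\w(\Delta)/\eps$ for small $\eta$. Every inversion has only one last call, so the calls of this second kind contribute $O(\eps)\opt$ in total.

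Finally, a Case I call takes time at most $(1+\eps)\sum_{a\in S}t_a$ by Lemma~\ref{lem:lower}(b). The sets of the Case I calls are disjoint and contain no alternative removed in Case II. No $t_a$ is therefore used twice, and the total time is at most $(1+O(\eps))\opt$. \qed

\subsubsection*{(b) When $\w$ is a Fitts weight function}

Besides concavity, we use only that $\w$ is unbounded and that $\w(k\ell)\le\w(k)+\w(\ell)$ for integers $k,\ell\ge0$.

\paragraph{The algorithm}
A \emph{$K$-chain} is a sequence of distinct nodes $(0,0)=\nu_0,\dots,\nu_h=(m,m)$ in which each coordinate increases by between $0$ and $K$ from one node to the next. It cuts each of $\sigma$ and $\tau$ into $h$ possibly empty segments. The \emph{block} $B_s$ consists of the alternatives that lie in the $s$th segment of both rankings. Let $Z$ be the set of \emph{outsiders}, the alternatives in no block. These are exactly the alternatives that are pending at some $\nu_s$.

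For an outsider $a\in R(\nu_s)\setminus R(\nu_{s-1})$, let $\bar q_a$ be the number of members of $R(\nu_{s-1})$ inverted with $a$. The \emph{value} of the chain is
\[
\sum_{s=1}^h\opt(B_s)+\sum_{a\in Z}\bigl(\w(\bar q_a)+6\w(K)\bigr).
\]
Every term depends only on two consecutive nodes, and $|B_s|\le K$. So a $K$-chain of least value can be found by a shortest-path computation, with each $\opt(B_s)$ obtained by brute force.

A chain yields a strategy whose time is at most its value. In each segment of $\sigma$, drag the outsiders above the block, each by at most $K$ positions. Then sort each block optimally, and call the result $\sigma'$. Obtain $\tau'$ from $\tau$ by moving the outsiders above the blocks in the same way. For the pair $(\sigma',\tau')$, take a path through all the $\nu_s$ and through the pair of positions of every block member. By Lemma~\ref{lem:twopass}, its strategy drags only outsiders.

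The sets $R(\nu_s)$ have not changed. At most $2K$ alternatives enter between $\nu_{s-1}$ and $\nu_s$. At most $2K$ alternatives share a segment with an outsider $a$, and only these can have changed their order relative to $a$. So $a$ is dragged by at most $\bar q_a+4K$ positions. We finish by going from $\tau'$ back to $\tau$. Altogether, $a$ takes time at most $\w(\bar q_a)+6\w(K)$.

Choose an integer $M$ with $(1+\w(M))/M\le\eps$, and let $L=4M^2$ and $r=\lceil1/\eps\rceil$. Choose integers $L\le k_1<\dots<k_r$ with $M\w(k_1)/k_1\le\eps$ and $\w(k_{i+1})\ge2\w(k_i)$. The algorithm computes a $K$-chain of least value for each $K\in\{k_1^2,\dots,k_r^2\}$ and uses the best one. We show in three steps that its value is at most $(1+O(\eps))\opt$.

\paragraph{Step 1: An admissible family}
For an integer $k\ge1$, call $z$ \emph{$k$-crowded} if at least $Mk$ other alternatives of load at most $k$ own an inversion with $z$. Let $\lambda_z=\max\{\ell_z,k+1\}$ for the largest such $k$, and $\lambda_z=\ell_z$ if there is none.

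Let every alternative $b$ distribute $\w(\ell_b)$ equally among the other members of the inversions it owns. At most $\opt$ is distributed in total. By (C1), a $k$-crowded alternative receives at least $M\w(k)\ge M\w(k+1)/2$. Since $2/M\le\eps$,
\begin{equation}\label{eq:lambda}
\sum_z\bigl(\w(\lambda_z)-\w(\ell_z)\bigr)\le\eps\,\opt,\qquad\text{and so}\qquad\sum_z\w(\lambda_z)\le2\,\opt.
\end{equation}

Let $\F$ consist of the sets that, for every integer $k\ge0$, have at most $2Mk$ members $a$ with $\lambda_a\le k$. Suppose two opposed sets $X$ and $Y$ violate this condition at $j$ and $k$ respectively, where $j\le k$. Pick $z\in X$ with $\lambda_z\le j$. It owns at most $k$ inversions, so more than $2Mk-k\ge Mk$ members of $Y$ of load at most $k$ own an inversion with $z$. For $k=0$ this is impossible. For $k\ge1$ it makes $z$ $k$-crowded, which contradicts $\lambda_z\le k$. Hence $\F$ is admissible.

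\paragraph{Step 2: A good path}
Take the path and the sets $W_b$ from Lemma~\ref{lem:path}. For every $k$, the set $W_b$ has at most $4Mk$ members with $\lambda_a\le k$. Its $j$th smallest value $\lambda_a$ therefore satisfies $L\lambda_a\ge Mj$. Using $M\w'(Mj)\le\w(Mj)-\w(M(j-1))$, we get
\[
\sum_{a\in W_b}\w'(L\lambda_a)\le\sum_{j=1}^{\ell_b}\w'(Mj)\le\frac{\w(M\ell_b)}{M}\le\frac{1+\w(M)}{M}\,\w(\ell_b)\le\eps\,\w(\ell_b).
\]
Consider any $K$-chain whose nodes lie on this path, where $K\ge L$. Then $\bar q_a\le q_a$ for every outsider, and $\w(L\lambda_a)\le\w(\lambda_a)+\w(K)$. By \eqref{eq:path} with $\kappa_a=L\lambda_a$, and by \eqref{eq:lambda},
\[
\sum_{a\in Z}\w(\bar q_a)\le\sum_{a\in Z}t_a+|Z|\,\w(K)+2\eps\,\opt.
\]
Lemma~\ref{lem:lower}(b) gives $\sum_s\opt(B_s)\le\sum_{a\notin Z}t_a$. The value of the chain is thus at most
\begin{equation}\label{eq:value}
(1+2\eps)\opt+7|Z|\,\w(K).
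\end{equation}

\paragraph{Step 3: Few outsiders}
Let $N_k$ be the number of alternatives with $\lambda_a>k$. By \eqref{eq:lambda} we have $N_0\le2\,\opt$ and
\[
\sum_{i=1}^rN_{k_i}\w(k_i)=\sum_a\ \sum_{i:\,k_i<\lambda_a}\w(k_i)\le2\sum_a\w(\lambda_a)\le4\,\opt.
\]
Fix $k\in\{k_1,\dots,k_r\}$ with $N_k\w(k)\le4\eps\,\opt$, and let $K=k^2$.

We count the pairs $(a,\nu)$ such that $\lambda_a\le k$ and $a$ is pending at the node $\nu$ of the path. Say that a step arriving at $(i,j)$ \emph{reads} $\sigma(i)$ if it increases the first coordinate, and reads $\tau(j)$ if it increases the second. Every step reads one alternative, and every alternative is read by at most two steps. So at most $2N_0$ nodes are reached by reading an alternative $z$ with $\lambda_z>0$. Each of them occurs in at most $4Mk$ pairs, because $U,V\in\F$.

An alternative $z$ with $\lambda_z=0$ belongs to no member of $\F$, so it is never pending on the path. It must then be read by a diagonal step, which arrives at $(x_z,y_z)$. Every $a$ pending there is inverted with $z$, and owns this inversion because $\ell_z=0$. The alternatives with $\lambda_a\le k$ own at most $kN_0$ inversions in total. Altogether there are at most $8MkN_0+kN_0\le9MkN_0$ pairs.

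Number the nodes of the path consecutively. Some residue class modulo $K$ occurs in at most $9MkN_0/K=9MN_0/k$ pairs. The nodes in this class, together with the two endpoints, form a $K$-chain with $|Z|\le N_k+9MN_0/k$. Since $\w(K)\le2\w(k)$,
\[
|Z|\,\w(K)\le2N_k\w(k)+18N_0\,M\w(k)/k\le44\eps\,\opt.
\]
By \eqref{eq:value}, this chain has value at most $(1+O(\eps))\opt$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{proof}
Choose an ownership that minimizes $\sum_a\w(\ell_a)$ and, subject to that, maximizes $\sum_a\ell_a^2$. By Lemma~\ref{lem:lower}, $\sum_a\w(\ell_a)\le\opt$.

In this ownership, the owner of every inversion has the strictly larger load. Indeed, suppose $b$ owns $\{b,z\}$ and $\ell_z\ge\ell_b$. Handing the inversion to $z$ changes the first sum by $\w'(\ell_z)-\w'(\ell_b-1)\le0$ and increases the second, a contradiction.

Let $\F$ consist of the sets $Y$ such that
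\[
\sum_{a\in W}\w'(\ell_a)\le\w(|W|)\qquad\text{for all }W\subseteq Y.
\]
This family contains $\emptyset$ and is closed under taking subsets. Let $X$ and $Y$ be opposed, and let $z$ have the least load in $X\cup Y$, say $z\in X$. Then every $a\in Y$ owns $\{a,z\}$. For any $W\subseteq Y$, handing the inversions $\{a,z\}$ with $a\in W$ to $z$ cannot decrease $\sum_a\w(\ell_a)$. Therefore
\[
\sum_{a\in W}\w'(\ell_a)\le\sum_{a\in W}\w'(\ell_a-1)\le\w(\ell_z+|W|)-\w(\ell_z)\le\w(|W|).
\]
So $Y\in\F$, and $\F$ is admissible.

Apply Lemma~\ref{lem:path} with $Z=A$ and $\kappa_a=\ell_a$. Each $W_b$ is a union of two members of $\F$ of size at most $\ell_b$, so $\sum_{a\in W_b}\w'(\ell_a)\le2\w(\ell_b)$. Inequality \eqref{eq:path} now gives
\[
\sum_a\w(q_a)\le3\sum_a\w(\ell_a)\le3\,\opt.
\]
The ownership is needed only for this analysis. By Lemma~\ref{lem:twopass}, a two-pass strategy at least as fast can be found in $O(m^2)$ time.
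\end{proof}

\end{document}
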